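# A Sharp Error Law for Angle-Based Localization of Regular Planar Networks Under Small Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how accurately a large planar sensor network can be localized from noisy unsigned angles and $k$ anchors. The networks are *regular*: the $n$ sensors are the vertices of a well-shaped mesh of a Lipschitz region, sensing has bounded range, and each mesh face lies in a small, stably angle fixable subnetwork. This combinatorial structure is known, and the cosines of the angles carry independent Gaussian noise of known variance $\sigma^2$. When $\sigma^2\log n$ is below a constant and $4\le k\le n/2$, the minimax mean squared error per sensor under the best anchor placement is shown to be of order
$$\sigma^2\Big(\frac{n}{k^3}+\log\frac nk\Big),$$
with the sensor spacing as the unit of length. The lower bound holds for all $\sigma\le1$, all placements and all estimators. Its first term comes from conformal deformations, which angles barely detect. The upper bound is attained by an explicit estimator that needs no initial guess. In the same setting, an error of order $\sigma^2\log n$ takes on the order of $(n/\log n)^{1/3}$ well-placed anchors, but $n^{2/3+o(1)}$ randomly placed ones.

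**Index Terms:** Network localization, angle fixability, anchor placement, minimax estimation, conformal maps.

## I. Introduction

In sensor network localization, a few sensors, called anchors, know their positions, and the other positions are inferred from measurements between neighbors. Angles are attractive measurements because a camera can obtain them without a compass or a ranging device. Angle-based sensor network localization (ASNL) raises two questions: when do exact angles determine the network, and how accurately do noisy angles determine it?

The first question has received much attention. Angle rigidity was developed in [2], [3]. Jing, Wan and Dai [1] introduced angle fixability, related it to localizability, and gave centralized and distributed algorithms. Laman graphs were later shown to characterize generic minimal rigidity for signed angles [4] and for unsigned angles [5]. Angle rigidity has also been applied to pose estimation [6]. With exact data, three non-collinear anchors suffice for an angle fixable planar network of any size.

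Less is known about the second question. A Gaussian noise model is formulated in [1, Sec. V-D], without an error bound. It is also observed in [1, Remark 6] that errors accumulate under the distributed protocol proposed there, and a more scalable protocol is posed as a problem. This leaves open whether accumulation is a defect of one protocol or a property of angles, and how many anchors prevent it.

Error analyses are available for other measurements. With relative positions, one anchor gives logarithmic variance growth in lattice-like planar networks [7]. Ranges are treated in [8], [9], bearings in a common frame in [10], and a single source observed from known positions in [11]. The closest results are classical ones in photogrammetry, where overlapping blocks are joined by unknown similarities. Linearized covariance calculations for regular arrays of blocks show that the error grows in proportion to the side length under a few control points, and very slowly under dense perimeter control [12]–[15]. To our knowledge, the law between these extremes has not been proved, and no estimator has been shown to be order-optimal for the nonlinear problem as the network grows.

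The contributions of this paper, all for regular networks (Definition 2), are as follows.

- For $\sigma\le 1$, no placement of $k$ anchors and no estimator has worst-case mean squared error below order $\sigma^2(n/k^3+\log(n/k))$ (Theorem 1(i)). With boundedly many anchors, the root mean squared error is thus at least of order $\sigma$ times the diameter of the whole network.
- For $\sigma^2\log n$ below a constant, the bound is attained for all $4\le k\le n/2$ (Theorem 1(ii)). The analysis concerns the nonlinear model at finite noise, and the sensing graph need not be triangulated.
- Under the same noise condition and for $k\ge C\log n$, random anchors replace $n/k^3$ by $n^{1+o(1)}/k^{3/2}$ (Theorem 2). Random placement therefore roughly squares the number of anchors needed for logarithmic error.

Several ingredients are borrowed. Conformal maps are known to be soft modes of lattices that dilate freely [16]. Removing Gaussian bias by adding imaginary noise is a device from measurement-error statistics [17]. We also use cotangent weights [18], localization by discrete harmonic extension [19], hole filling [20], and flows built from random paths [21].

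Section II gives preliminaries, and Section III introduces regular networks. Section IV formulates the problem and states the error law. Section V proves the lower bounds. Section VI constructs and analyzes the estimator. Section VII concludes, and three technical proofs are given in the Appendix.

**Notation.** The plane is identified with $\mathbb C$, the imaginary unit is $\mathrm i$, and $B(z,r)$ is an open disc. The sensing graph is $\mathcal G=(\mathcal V,\mathcal E)$, with $n=|\mathcal V|$ and $L=\sqrt n$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on a regularity parameter $\Lambda\ge2$ and may change from line to line. We write $x\asymp y$ for $cy\le x\le Cy$.

## II. Preliminaries

### A. Stable Angle Fixability

Let $\mathcal H$ be a graph and $q$ a configuration in which adjacent vertices have distinct positions. The vector $f_{\mathcal H}(q)$ lists the cosines of all angles between two edges with a common vertex. Let $\mathscr S_q$ be the set of *copies* of $q$, that is, its images under similarities, including reflections. A framework $(\mathcal H,p)$ is *angle fixable* [1] if $f_{\mathcal H}^{-1}(f_{\mathcal H}(p))=\mathscr S_p$. We need a quantitative version.

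**Definition 1.** A framework $(\mathcal H,p)$ is *$\Lambda$-fixable* if, for every $q$,
$$\operatorname{dist}(p,\mathscr S_q)\le\Lambda\,\|f_{\mathcal H}(q)-f_{\mathcal H}(p)\|.\tag{1}$$

A non-degenerate triangle is $\Lambda$-fixable for some $\Lambda$. So is any framework with a non-degenerate bilateration ordering [1]. Indeed, near $f_{\mathcal H}(p)$ bilateration recovers a copy of $q$ as a smooth function of the cosines, and elsewhere it suffices that the left side of (1) is bounded.

**Lemma 1.** *Let $(\mathcal H,p)$ be connected and $\Lambda$-fixable, with at most $\Lambda$ vertices, edge lengths at most $\Lambda$, and pairwise distances at least $1/\Lambda$. Let three of its vertices span a triangle $T$ with angles at least $1/\Lambda$.*

*(i) If $\|p'-p\|\le c$, then $(\mathcal H,p')$ is $2\Lambda$-fixable.*

*(ii) For real $y$ with $\|y-f_{\mathcal H}(p)\|\le c$, the residual $\|f_{\mathcal H}(q)-y\|$ has a minimizer $q$ that is unique up to similarity. Each angle $\Theta(y)$ of $T$ in this minimizer extends holomorphically to the complex ball of radius $c$ about $f_{\mathcal H}(p)$, and there $|\Theta(y)-\Theta(f_{\mathcal H}(p))|\le C\|y-f_{\mathcal H}(p)\|$.*

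*Proof:* See Appendix. ∎

### B. Rotation-Invariant Noise

For a function $g(\zeta_1,\zeta_2,\dots)$, let $g^{(j)}$ be obtained by setting $\zeta_j=0$.

**Lemma 2.** *Let $\zeta_j$ be finitely many independent complex random variables with rotation-invariant laws. Suppose that $|\zeta_j|\le\rho$ and $\mathbb E|\zeta_j|^{2r}\le r!(2\sigma^2)^r$ for all $r$. For $g$ holomorphic near the closed polydisc of radius $\rho$, and for any coefficients $t$,*
$$\mathbb E|g|^2=\mathbb E|g^{(j)}|^2+\mathbb E|g-g^{(j)}|^2,\tag{2}$$
$$\mathbb E|g-g(0)|^2\le\sum_j\mathbb E|g-g^{(j)}|^2,\tag{3}$$
$$\mathbb E\Big|\sum t_{j_1\dots j_r}\zeta_{j_1}\cdots\zeta_{j_r}\Big|^2\le r!\,(2\sigma^2)^r\sum|t_{j_1\dots j_r}|^2.\tag{4}$$

*Proof:* Distinct monomials $\zeta^\nu$ are orthogonal by rotation invariance. The function $g-g^{(j)}$ collects the monomials of $g$ that contain $\zeta_j$, which gives (2) and (3). In (4), the monomial $\zeta^\nu$ arises from $r!/\nu!$ index words, and $\mathbb E|\zeta^\nu|^2\le\nu!(2\sigma^2)^r$. The Cauchy–Schwarz inequality, applied to its coefficient, gives (4). ∎

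## III. Regular Networks

A *layout* consists of the sensing graph $\mathcal G$, an abstract triangulation $\mathcal M$ of a closed disc with vertex set $\mathcal V$, and, for each face $T$ of $\mathcal M$, a connected subgraph $\mathcal G_T\subset\mathcal G$ containing the vertices of $T$. We call $\mathcal M$ the *mesh* and $\mathcal G_T$ a *patch*. A layout is purely combinatorial, and mesh edges need not be sensing edges.

**Definition 2.** A configuration $p$ of a layout is *$\Lambda$-regular* if the following conditions hold.

- **(R1)** Distinct sensors are at least $1/\Lambda$ apart, and edges of $\mathcal G$ and $\mathcal M$ have length at most $\Lambda$.
- **(R2)** The straight-line drawing of $\mathcal M$ triangulates a polygon $\Omega$, with all angles at least $1/\Lambda$. Moreover, $\Omega=\Phi([0,L]^2)$ for a $\Lambda$-bi-Lipschitz homeomorphism $\Phi$ of the plane.
- **(R3)** Each patch has at most $\Lambda$ vertices and is $\Lambda$-fixable at $p$.

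The set of $\Lambda$-regular configurations is denoted by $\mathcal P_\Lambda$.

**Example 1.** If $\mathcal G$ contains $\mathcal M$, one can take $\mathcal G_T=T$. Then (R3) follows from (R1) and (R2) after enlarging $\Lambda$. A square grid with one diagonal per cell is therefore regular, with $\Lambda$ independent of $n$. It stays regular after adding sensing edges of bounded length.

Let $d$ be the hop distance in $\mathcal M$. The *depth* $h(v)$ is the hop distance from $v$ to the set $\partial\mathcal M$ of boundary vertices. A *corner* is a face together with one of its vertices. We extend $d$ to edges, corners and measured angles by assigning each of them to one of its vertices.

**Lemma 3.** *Let $p\in\mathcal P_{2\Lambda}$.*

*(i) All degrees are at most $C$, $d(v,w)\asymp|p_v-p_w|$, and $h(v)\asymp\operatorname{dist}(p_v,\partial\Omega)$. The diameter of $\mathcal M$ and the largest depth are $\asymp L$.*

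*(ii) A hop ball of radius $r\le\operatorname{diam}\mathcal M$ has $\asymp(1+r)^2$ vertices. At most $CL(1+r)$ vertices have depth at most $r$.*

*(iii) If $p\in\mathcal P_\Lambda$ and $|u_v-u_w|\le c$ on every mesh edge, then $p+u\in\mathcal P_{2\Lambda}$.*

*Proof:* By (R1), a disc of radius $r$ contains at most $C(1+r)^2$ sensors, so degrees are bounded. Two points $z,z'\in\Omega$ are joined in $\Omega$ by the $\Phi$-image of a segment. This curve has length at most $C|z-z'|$ and meets at most $C(1+|z-z'|)$ faces. Hence $d(v,w)\le C|p_v-p_w|$, and the reverse bound follows from (R1). Faces have sides, altitudes and areas $\asymp1$. The remaining claims in (i) and (ii) follow by comparing distances and areas with those in $[0,L]^2$.

For (iii), let the edge differences be at most $\delta$. By the same curves, the piecewise linear interpolant of $u$ is $C\delta$-Lipschitz on $\Omega$. It therefore extends to a $C\delta$-Lipschitz map of the plane. For small $\delta$, the map $z\mapsto z+u(z)$ is a $(1+C\delta)$-bi-Lipschitz homeomorphism that is affine on each face. This gives (R1) and (R2). Up to a translation, each patch moves by at most $C\delta$, so Lemma 1(i) gives (R3). ∎

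The *corner graph* $\mathcal M'$ has the edges of $\mathcal M$ as its nodes. Each corner contributes a link between its two sides.

**Lemma 4.** *Suppose $\mathcal P_{2\Lambda}\neq\varnothing$. In each of $\mathcal M$ and $\mathcal M'$, any two nodes $x,x'$ are joined by a unit flow $J^{x\to x'}$ that is supported within distance $C(1+d(x,x'))$ of $x$ and satisfies*
$$|J^{x\to x'}_e|\le\frac{C}{1+d(e,x)}+\frac{C}{1+d(e,x')}.\tag{5}$$

*Proof:* See Appendix. ∎

These requirements are capacity constraints that involve only hop distances. Such flows can therefore be found from $\mathcal M$ alone by a maximum-flow computation.

## IV. Angle-Based Localization Under Noise

### A. Problem Formulation

Let $\mathcal A\subset\mathcal V$ be the anchor set. Following the noise model of [1], with equal variances, the data are the exact anchor positions and
$$y=f_{\mathcal G}(p)+\sigma\xi,\tag{6}$$
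where $\xi$ is a standard Gaussian vector. An estimator $\hat p$ may use the data, the layout, $\Lambda$, $\sigma$ and its own randomness.

**Assumption 1.** The layout has a $\Lambda$-regular configuration.

The *minimax error* of an anchor set is
$$R(\mathcal A)=\inf_{\hat p}\ \sup_{p\in\mathcal P_{2\Lambda}}\ \frac1n\,\mathbb E\|\hat p-p\|^2.$$
The factor 2 leaves room to perturb the configuration in Assumption 1.

### B. The Error Law

**Theorem 1.** *Let Assumption 1 hold and $4\le k\le n/2$. There are constants $c$, $C$ and $c_0\le 1$, depending only on $\Lambda$, with the following properties.*

*(i) If $\sigma\le1$, every set of at most $k$ anchors satisfies*
$$R(\mathcal A)\ge c\,\sigma^2\Big(\frac n{k^3}+\log\frac nk\Big).$$

*(ii) If $\sigma^2\log n\le c_0$, a set of at most $k$ anchors can be constructed from $\mathcal M$ such that*
$$R(\mathcal A)\le C\sigma^2\Big(\frac n{k^3}+\log\frac nk\Big).$$

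**Theorem 2.** *Let Assumption 1 hold, $\sigma^2\log n\le c_0$, $C\log n\le k\le n/2$, and $\tau>0$. Let $\mathcal A$ be a uniformly random set of $k$ sensors. With probability tending to one as $n\to\infty$,*
$$c_\tau\sigma^2\Big(\frac{n^{1-\tau}}{k^{3/2}}+\log\frac nk\Big)\le R(\mathcal A)\le C\sigma^2\Big(\frac{n(\log n)^{3/2}}{k^{3/2}}+\log n\Big),$$
*where $c_\tau>0$ depends only on $\Lambda$ and $\tau$.*

Both theorems are proved in Section VI-E. Comparing their terms gives the following.

**Corollary 1.** *Let Assumption 1 hold and $\sigma^2\log n\le c_0$. To achieve $R(\mathcal A)=O(\sigma^2\log n)$, on the order of $(n/\log n)^{1/3}$ anchors are necessary and sufficient. If the anchors are chosen uniformly at random, the required number is $n^{2/3+o(1)}$.*

**Remark 1.** The grounded graph of [1] also joins all pairs of anchors. The additional angles are determined by the positions of the anchors and their neighbors. Declaring these neighbors to be anchors multiplies $k$ by a constant, so Theorem 1 also holds in that model for $k\le cn$.

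## V. Lower Bounds: Deformations That Angles Barely Detect

In this section $\sigma\le1$, and $p\in\mathcal P_\Lambda$ is fixed together with $\Omega$ and $\Phi$. We place priors on configurations $q=p+u\in\mathcal P_{2\Lambda}$ with $u=0$ on $\mathcal A$. The anchor positions then carry no information about $u$, and $R(\mathcal A)$ is at least the smallest average error under the prior.

### A. Conformal Deformations

A holomorphic map multiplies all short edges at a sensor by nearly the same complex number. The angles therefore respond only to its second derivative. We use holomorphic maps concentrated within distance about $s$ of the boundary.

**Lemma 5.** *Let $m\ge3$ be an integer and $\beta=1/(m-2)$. There are constants $A,s_0,C,c$, depending only on $\Lambda$ and $m$, with the following property. For $s_0\le s\le L/A$ and $N=\lfloor L/(As)\rfloor$, there is a set $\mathcal N$ of at most $CNs^2n^{2\beta}$ sensors such that*
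$$|\mathcal A\cap\mathcal N|\le N/2\quad\Longrightarrow\quad R(\mathcal A)\ge c\,\sigma^2s^3/L.$$

*Proof:* *Step 1: basis functions.* For $j=1,\dots,N$, define
$$\omega_j=\Phi(jAs,-s),\qquad \psi_j(z)=\Big(\frac{s}{z-\omega_j}\Big)^m,\qquad Q_j=\Phi\big([jAs-s,jAs]\times[0,s]\big),$$
where $A\ge2$. The poles $\omega_j$ lie at distance at least $s/\Lambda$ from $\Omega$, and
$$\sum_j\frac{s^2}{|z-\omega_j|^2}\le C\qquad(z\in\Omega).\tag{7}$$
Put $\Psi_v=\sum_j|\psi_j(p_v)|$. Since $m\ge3$, (R1) gives $\sum_v|\psi_j(p_v)|\le Cs^2$. With (7), this yields
$$\Psi_v\le C,\qquad\sum_v\Psi_v^2\le CNs^2.\tag{8}$$

The sets $Q_j$ are disjoint, and each contains at least $cs^2$ sensors when $s_0$ is large. On $Q_j$ we have $|\psi_j|\ge c$ and $|\psi_l|\le C(A|l-j|)^{-m}$ for $l\ne j$. Thus, for $t\in\mathbb C^N$,
$$\min_{Q_j}\Big|\sum_lt_l\psi_l\Big|\ge c|t_j|-CA^{-m}\sum_{l\ne j}|l-j|^{-m}|t_l|.$$
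For large $A$, Young's convolution inequality gives
$$\sum_j\sum_{p_v\in Q_j}\Big|\sum_lt_l\psi_l(p_v)\Big|^2\ge cs^2\|t\|^2.\tag{9}$$

*Step 2: the prior.* Let $\mathcal N$ consist of the sensors within distance $3\Lambda sn^\beta$ of some pole. It has the stated size and contains the sensors of every $Q_j$. For a small constant $\delta$, put
$$g_t=\delta\sigma s\sum_jt_j\psi_j.$$
Let $W\subset\mathbb C^N=\mathbb R^{2N}$ be the subspace of those $t$ for which $g_t$ vanishes at all anchors in $\mathcal N$. Its real dimension $\nu$ is at least $N$.

Draw $t$ uniformly from $W\cap[-\frac12,\frac12]^{2N}$. By Vaaler's theorem [22], every section of this cube by a $\nu$-dimensional linear subspace has $\nu$-volume at least one. Hence the differential entropy of $t$ satisfies $\mathsf H(t)\ge0$.

Set $q(t)=p+u(t)$, where $u_v(t)=g_t(p_v)$ for $v\notin\mathcal A$ and $u_v(t)=0$ for $v\in\mathcal A$. At an anchor $a\notin\mathcal N$, (7) gives $\Psi_a\le Cn^{-\beta(m-2)}=C/n$. Since $s\le\sqrt n$, it follows that
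$$|u_v(t)-g_t(p_v)|\le C\delta\sigma n^{-1/2}\quad\text{for all }v.\tag{10}$$

*Step 3: the angles hardly change.* Take $s_0\ge2\Lambda^2$. Within distance $\Lambda$ of $p_v$, we have $|g_t'|\le C\delta\sigma$ and $|g_t''|\le C\delta\sigma\Psi_v/s$. By Taylor's formula and (10), every edge $vw$ of $\mathcal G$ or $\mathcal M$ satisfies
$$\Big|\frac{q_w-q_v}{p_w-p_v}-\big(1+g_t'(p_v)\big)\Big|\le C\delta\sigma\Big(\frac{\Psi_v}s+\frac1{\sqrt n}\Big).\tag{11}$$
For small $\delta$, Lemma 3(iii) gives $q(t)\in\mathcal P_{2\Lambda}$. The factor $1+g_t'(p_v)$ is close to one and is common to all edges at $v$. Each cosine measured at $v$ therefore changes by at most a constant times the right side of (11). By (8),
$$\|f_{\mathcal G}(q(t))-f_{\mathcal G}(p)\|^2\le C\sigma^2N.$$

*Step 4: the information bound.* The Kullback–Leibler divergence between the laws of $y$ under $q(t)$ and under $p$ is at most $CN$. The mutual information between $t$ and $y$ is thus at most $CN\le C\nu$. The Gaussian law maximizes entropy for a given second moment [23], so every $W$-valued estimate $\hat t$ satisfies
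$$-C\nu\le\mathsf H(t\mid\hat t)\le\frac\nu2\log\Big(\frac{2\pi e}{\nu}\,\mathbb E\|\hat t-t\|^2\Big).$$
Hence $\mathbb E\|\hat t-t\|^2\ge cN$.

Given $\hat p$, define $u(\hat t)$ as the orthogonal projection of $\hat p-p$ onto the linear space $u(W)$. Then (9) gives
$$\mathbb E\|\hat p-q(t)\|^2\ge\mathbb E\|u(\hat t-t)\|^2\ge c\sigma^2s^4N.$$
Dividing by $n=L^2$ and using $N\asymp L/s$ proves the lemma. ∎

### B. Multiscale Displacements

**Lemma 6.** *If $|\mathcal A|\le k$ and $1\le k\le n/2$, then $R(\mathcal A)\ge c\sigma^2\log(n/k)$.*

*Proof:* Suppose first that $n/k$ exceeds a large constant. By (R1), there is an integer $M\ge0$ with $M+1\asymp\log(n/k)$ such that at least $n/2$ sensors are farther than $3\cdot2^M$ from every anchor. For $0\le l\le M$ and $\omega\in2^l\mathbb Z^2$, let
$$\chi_{l,\omega}(z)=\min\{1,\ \max\{0,\ 2-2^{-l}|z-\omega|\}\}.$$
Keep those functions that vanish at every anchor but not at every sensor. Put $u_v=\delta\sigma\sum t_{l,\omega}\chi_{l,\omega}(p_v)$, where the coefficients are independent with density $\cos^2(\pi t/2)$ on $[-1,1]$. The edge differences of $u$ are at most $C\delta\sigma\sum_l2^{-l}$, so $q=p+u\in\mathcal P_{2\Lambda}$ for small $\delta$.

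Fix one of the $n/2$ distant sensors $v$. At each level $l$, select a lattice point $\omega$ nearest to $p_v$. The corresponding function has been kept, and it equals one at $p_v$. Let $\partial$ be the sum of the partial derivatives with respect to these $M+1$ coefficients. Then $\partial u_v=\delta\sigma(M+1)$.

Across an edge at distance $r$ from $p_v$, the function $\partial u$ changes by at most $C\delta\sigma/(1+r)$, and it does not change if $r>C2^M$. The Fisher information of $y$ in this direction is therefore
$$\sigma^{-2}\|\partial f_{\mathcal G}(q)\|^2\le C(M+1).$$
The Fisher information of the prior in this direction is $\pi^2(M+1)$. The van Trees inequality [24] bounds the average squared error in estimating $u_v$ from below by $(\partial u_v)^2$ divided by the sum of the two informations, averaged over the prior. Thus $\mathbb E|\hat p_v-q_v|^2\ge c\sigma^2(M+1)$. The prior does not depend on $v$, so we may sum over $v$.

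If $n/k$ is bounded, use a single level consisting of the indicator functions of the non-anchor sensors. There are at least $n/2$ of them, and the same argument gives $R(\mathcal A)\ge c\sigma^2$. ∎

## VI. An Order-Optimal Estimator

In this section $p\in\mathcal P_{2\Lambda}$ is the unknown configuration and $\sigma^2\log n\le c_0$. Sensors near the boundary are first estimated from two nearby anchors. These preliminary estimates are then combined with the anchors in one linear least-squares fit over discrete harmonic functions.

### A. Complexified Angles

Let $\theta_\gamma$ be the angle of the mesh at a corner $\gamma$. We use two families of functions of these angles.

*1) Cotangent weights.* Put $\kappa_\gamma=\frac12\cot\theta_\gamma$. For $u\in\mathbb C^{\mathcal V}$, let $(Du)_\gamma$ be the difference of $u$ along the edge opposite to $\gamma$. We identify $u$ with its piecewise linear interpolant. On each face $T$, the cotangent formula [18] and (R2) give
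$$\sum_{\gamma\in T}\kappa_\gamma|(Du)_\gamma|^2=\int_T|\nabla u|^2\ge\mu\sum_{\gamma\in T}|(Du)_\gamma|^2,\tag{12}$$
where $\mu\in(0,1]$ depends only on $\Lambda$. The interpolant of $p$ is the identity map, and the gradient of an interior hat function integrates to zero. Hence
$$\big(D^\top\operatorname{diag}(\kappa)Dp\big)_v=0\qquad(v\notin\partial\mathcal M).\tag{13}$$

*2) Logarithmic edge ratios.* Suppose that it is known which of the two orientations of $\mathcal M$ is counterclockwise; this will be read off from the anchors. Direct each mesh edge $e$ arbitrarily, and let $z_e\in\mathbb C$ be its edge vector. Let the corner $\gamma$ turn counterclockwise from side $e$ to side $e'$. Let $\theta'$ and $\theta''$ be the angles of its face opposite to $e'$ and $e$. The law of sines gives $z_{e'}/z_e=\exp\lambda_\gamma$, where
$$\lambda_\gamma=\log\sin\theta'-\log\sin\theta''+\mathrm i(\theta_\gamma+\pi m_\gamma)\tag{14}$$
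and the parity of the integer $m_\gamma$ is fixed by the edge directions.

The sum of $\lambda$ around any cycle of $\mathcal M'$ lies in $2\pi\mathrm i\mathbb Z$. The bounded faces of the plane graph $\mathcal M'$ correspond to the faces and the interior vertices of $\mathcal M$, where the angles sum to $\pi$ and $2\pi$, respectively. So the cycle sums do not depend on $p$. By adding even integers to the $m_\gamma$ outside a spanning tree, we make all cycle sums zero. Then
$$\lambda_\gamma=\ell_{e'}-\ell_e\quad\text{for some numbers }\ell_e\text{ with }\exp\ell_e=z_e.\tag{15}$$

*3) Imaginary noise.* Evaluating these functions at noisy data can create a bias of order $\sigma^2$ at each corner, and such biases can add up across the network. Following the idea of [17], we draw an independent standard Gaussian vector $\eta$ and form
$$\tilde y=y+\mathrm i\sigma\eta=f_{\mathcal G}(p)+\zeta,\qquad\zeta=\sigma(\xi+\mathrm i\eta).$$
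For each face $T$, fit the patch $\mathcal G_T$ to $y$ by least squares. Continue the three fitted angles of $T$ analytically along the segment from $y$ to $\tilde y$, and call the results $\hat\theta_\gamma$. Substituting them into the formulas above defines $\hat\kappa_\gamma$ and $\hat\lambda_\gamma$. By Lemma 1(ii), applied with $2\Lambda$, there is a constant $\rho>0$ with the following property.

**(P)** *On the closed polydisc $\max_j|\zeta_j|\le2\rho$, the errors $\hat\kappa_\gamma-\kappa_\gamma$ and $\hat\lambda_\gamma-\lambda_\gamma$ are holomorphic in $\zeta$, vanish at $\zeta=0$, and have modulus at most $\mu/2$. They depend only on those $\zeta_j$ with $d(j,\gamma)\le C$.*

Call $\{\max_j|\zeta_j|\le\rho\}$ the *good event*, and write $\mathbb E'$ for expectation conditional on it. Conditioning preserves the independence and rotation invariance of the $\zeta_j$, and it decreases their absolute moments. Hence Lemma 2 applies to $\mathbb E'$.

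Each estimator below has two safeguards. If a step is undefined, it returns the position of a fixed anchor. Its final output is projected onto the closed disc of radius $2\Lambda n$ about that anchor, which contains every sensor. The complement of the good event then contributes at most
$$Cn^3e^{-\rho^2/(2\sigma^2)}\le Ce^{-\rho^2/(4\sigma^2)}\le C\sigma^2$$
to the mean squared error, provided that $c_0$ is small. It therefore suffices to bound errors under $\mathbb E'$.

### B. Localization From Two Anchors

**Lemma 7.** *Suppose that the orientation is known. Let $a\ne b$ be anchors, $r=d(a,b)$, and $v$ a sensor with $d(a,v)\le r$. There is an explicit estimate $\tilde p_v$ with $\mathbb E'|\tilde p_v-p_v|^2\le C\sigma^2r^2$.*

*Proof:* *Step 1: construction.* Take the flows $J^{a\to v}$ and $J^{a\to b}$ in $\mathcal M$ from Lemma 4. Let $\mathcal F$ be the set of mesh edges within distance $r$ of $a$, so that $|\mathcal F|\asymp r^2$. For each edge $e$ used by either flow, define a flow in $\mathcal M'$ by
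$$H^e=\frac1{|\mathcal F|}\sum_{e_0\in\mathcal F}J^{e_0\to e}.$$
It is supported within distance $Cr$ of $a$. The average of $1/(1+d(\gamma,e_0))$ over $e_0\in\mathcal F$ is at most $C/r$. Hence (5) gives
$$|H^e_\gamma|\le\frac{C}{1+d(\gamma,e)}.\tag{16}$$
For $x\in\{v,b\}$, put
$$Z_x=\sum_eJ^{a\to x}_e\exp\Big(\sum_\gamma H^e_\gamma\hat\lambda_\gamma\Big),\qquad\tilde p_v=p_a+(p_b-p_a)\,\Pi(Z_v/Z_b).\tag{17}$$
Here $\Pi$ is the projection onto a closed disc about $0$ of constant radius, chosen by Lemma 3(i) to contain $(p_v-p_a)/(p_b-p_a)$. The ratio is read as $0$ if $Z_b=0$.

*Step 2: reduction.* By (15), $\sum_\gamma H^e_\gamma\lambda_\gamma=\ell_e-\bar\ell$, where $\bar\ell$ is the average of $\ell$ over $\mathcal F$. Also $\sum_eJ_e^{a\to x}z_e=p_x-p_a$. Therefore $\exp(\bar\ell)Z_x=p_x-p_a+U_x$, where
$$U_x=\sum_eJ^{a\to x}_ez_e(\exp\phi_e-1),\qquad\phi_e=\sum_\gamma H^e_\gamma(\hat\lambda_\gamma-\lambda_\gamma).$$
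If $|U_b|\le|p_b-p_a|/2$, then (17) gives $|\tilde p_v-p_v|\le C(|U_v|+|U_b|)$. Otherwise the projection gives $|\tilde p_v-p_v|\le C|p_b-p_a|\le C|U_b|$. It remains to show that $\mathbb E'|U_x|^2\le C\sigma^2r^2$.

*Step 3: variance.* Only measurements $j$ within distance $Cr$ of $a$ enter $U_x$. By (P), Cauchy's estimate and (16), on the polydisc of radius $\rho$ we have
$$\big|\exp\phi_e-\exp\phi_e^{(j)}\big|\le\frac{C|\zeta_j|}{1+d(e,j)}\,\big|\exp\phi_e^{(j)}\big|.\tag{18}$$
The last factor is independent of $\zeta_j$. Setting the variables to zero one at a time and using (2), we get
$$\mathbb E'|\exp\phi_e|^2\le\prod_j\Big(1+\frac{C\sigma^2}{(1+d(e,j))^2}\Big)\le\exp(C\sigma^2\log n)\le C.$$
By (2), the same bound holds for $\exp\phi_e^{(j)}$. Now (3), (18) and Minkowski's inequality give
$$\mathbb E'|U_x|^2\le C\sigma^2\sum_j\Big(\sum_e\frac{|J^{a\to x}_e|}{1+d(e,j)}\Big)^2.\tag{19}$$
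For $w\in\{a,x\}$ and $t=1+d(j,w)$, we have
$$\sum_{e:\,d(e,a)\le Cr}\frac1{(1+d(e,w))(1+d(e,j))}\le C\log\Big(2+\frac{r}{t}\Big).$$
Indeed, the edges with $d(e,w)\le2t$ contribute at most $C$, and so does each further dyadic shell. The squares of the right side sum over $j$ to at most $Cr^2\sum_{l\ge0}4^{-l}(1+l)^2$. Together with (5) and (19), this proves the lemma. ∎

### C. Noisy Harmonic Extension

Let $\hat\Delta=D^\top\operatorname{diag}(\hat\kappa)D$. Call $u\in\mathbb C^{\mathcal V}$ *harmonic* if $(\hat\Delta u)_v=0$ for all $v\notin\partial\mathcal M$.

**Lemma 8.** *Let $\partial\mathcal M\subset\mathcal D\subset\mathcal V$. On the good event, there is a unique $x$ with $x=p$ on $\mathcal D$ and $\hat\Delta x=0$ outside $\mathcal D$. It satisfies*
$$\mathbb E'|x_v-p_v|^2\le C\sigma^2\log(2+d(v,\mathcal D)).$$

*Proof:* Let $D_0$ consist of the columns of $D$ indexed by $\mathcal V\setminus\mathcal D$. Put
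$$\Delta_0=D_0^\top\operatorname{diag}(\kappa)D_0,\qquad K=\Delta_0^{-1}D_0^\top,\qquad S=D_0K,\qquad X=\operatorname{diag}(\hat\kappa-\kappa).$$
By (12), $\Delta_0\succeq\mu D_0^\top D_0\succ0$, so $\|S\|\le1/\mu$. The row $K_v$ of $K$ satisfies
$$\|K_v\|^2\le\mu^{-1}(\Delta_0^{-1})_{vv}\le\mu^{-2}\max_{u\ne0}\frac{|u_v|^2}{\|D_0u\|^2}\le C\log(2+d(v,\mathcal D)).\tag{20}$$
For the last step, write $u_v$ as the pairing of the edge differences of $u$ with the flow of Lemma 4 from a nearest vertex of $\mathcal D$ to $v$. Then apply the Cauchy–Schwarz inequality and (5).

By (13), the equations for $u=x-p$ read $u=-KX(g+D_0u)$, where $g=Dp$ has bounded entries. By (P), $\|SX\|\le1/2$ on the polydisc of radius $2\rho$. The solution is therefore unique, and
$$u_v=\sum_{m\ge1}(-1)^mK_vX(SX)^{m-1}g.\tag{21}$$
It is holomorphic in $\zeta$, vanishes at $\zeta=0$, and is bounded by $C\sqrt n\|K_v\|$. Let $P_r$ be its homogeneous part of degree $r$. On the good event, Cauchy's estimate gives
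$$|P_r|\le C2^{-r}\sqrt n\,\|K_v\|.\tag{22}$$

For low degrees we need a bound without the factor $\sqrt n$. By (P), the part of $X_{\gamma\gamma}$ of degree $l\ge1$ is a combination of words $\zeta_{j_1}\cdots\zeta_{j_l}$ whose indices lie within distance $C$ of $\gamma$. Its coefficients have modulus at most $C^l$. Insert these expansions into (21). Then $P_r$ becomes a sum of $2^{r-1}$ polynomials, one for each way to write $r=l_1+\dots+l_m$ with positive parts.

Fix one of these polynomials, and write it as $\sum t_{j_1\dots j_r}\zeta_{j_1}\cdots\zeta_{j_r}$. A sequence of corners $(\gamma_1,\dots,\gamma_m)$ contributes to at most $C^r$ words. Each such contribution has modulus at most
$$C^r|K_{v\gamma_1}S_{\gamma_1\gamma_2}\cdots S_{\gamma_{m-1}\gamma_m}|.$$
Conversely, each word receives contributions from at most $C^r$ sequences. Every row of $S$ has norm at most $1/\mu$, so
$$\sum|t_{j_1\dots j_r}|^2\le C^r\sum_{\gamma_1,\dots,\gamma_m}|K_{v\gamma_1}|^2|S_{\gamma_1\gamma_2}|^2\cdots|S_{\gamma_{m-1}\gamma_m}|^2\le C^r\|K_v\|^2.$$
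By (4), there is a constant $C_1$ such that
$$\mathbb E'|P_r|^2\le(C_1r\sigma^2)^r\|K_v\|^2.\tag{23}$$

The polynomials $P_r$ are mutually orthogonal. Use (23) for $r\le M=\lfloor1/(2C_1\sigma^2)\rfloor$ and (22) for $r>M$. This gives
$$\mathbb E'|u_v|^2\le\Big(\sum_{r\ge1}C_1r\sigma^22^{1-r}+Cn4^{-M}\Big)\|K_v\|^2\le C\sigma^2\|K_v\|^2,$$
where the last step uses $\sigma^2\log n\le c_0$ with $c_0$ small. The claim follows from (20). ∎

Lemma 8 uses exact positions on the whole boundary, which would take on the order of $\sqrt n$ anchors. To manage with fewer, we use the fact that harmonic functions vary slowly away from the boundary.

**Lemma 9.** *There is a constant $\alpha\in(0,1)$ such that the following holds on the good event. If $u$ is harmonic, $B(p_v,\varrho)\subset\Omega$, and $|p_a-p_v|\le \varrho/8$, then*
$$|u_a-u_v|^2\le C\Big(\frac{|p_a-p_v|}{\varrho}\Big)^{2\alpha}\frac1{\varrho^2}\sum_{p_w\in B(p_v,\varrho)}|u_w|^2.$$

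*Proof:* See Appendix. ∎

### D. Graded Anchors and the Localization Protocol

Let $\epsilon\le1/4$ be a small constant, fixed in Lemma 10, and let $s$ be a positive integer.

**Definition 3.** An anchor set is *$s$-graded* if each sensor $v$ has an anchor $a(v)$ with
$$d(v,a(v))\le\max\{s,\epsilon h(v)\}.$$
The associated *boundary layer* is $\mathcal B=\{v:h(v)\le s/\epsilon\}$.

Thus the anchors have spacing about $s$ near the boundary and may thin out in proportion to depth. Such anchors, together with the boundary layer, control every harmonic function.

**Lemma 10.** *If $\epsilon$ is small enough and $\mathcal A$ is $s$-graded, then on the good event every harmonic $u$ satisfies*
$$\|u\|^2\le4\Big(\sum_{v\in\mathcal B}|u_v|^2+\sum_{v\notin\mathcal B}|u_{a(v)}|^2\Big).$$

*Proof:* By Lemma 3(i), there is a constant $c_2$ such that, for each interior $v$, the disc $B_v=B(p_v,c_2h(v))$ lies in $\Omega$ and its sensors $w$ satisfy $h(v)/2\le h(w)\le2h(v)$. For $v\notin\mathcal B$, we have $|p_{a(v)}-p_v|\le C\epsilon h(v)$. For small $\epsilon$, Lemma 9 gives
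$$|u_v-u_{a(v)}|^2\le\frac{C\epsilon^{2\alpha}}{h(v)^2}\sum_{p_w\in B_v}|u_w|^2.$$
A given $w$ appears for at most $Ch(w)^2$ sensors $v$, each with $h(v)\ge h(w)/2$. Hence
$$\sum_{v\notin\mathcal B}|u_v-u_{a(v)}|^2\le C\epsilon^{2\alpha}\|u\|^2\le\tfrac14\|u\|^2$$
once $\epsilon$ is small. Now use $|u_v|^2\le2|u_{a(v)}|^2+2|u_v-u_{a(v)}|^2$ for $v\notin\mathcal B$, and rearrange. ∎

From now on $\epsilon$ is fixed, and it depends only on $\Lambda$.

---

**Protocol 1.** Localization with $s$-graded anchors

1. Let $v^*$ be a deepest sensor. Form the closed polygon through the points $p_{a(v)}$ as $v$ runs around $\partial\mathcal M$. Read off the orientation from its winding number about $p_{a(v^*)}$.
2. Compute $\hat\kappa$ and $\hat\lambda$ as in Section VI-A.
3. For each $v\in\mathcal B$, choose $w$ with $d(v,w)=4s$. Compute $\tilde p_v$ from (17), with $a=a(v)$ and $b=a(w)$.
4. Return the harmonic function $\hat p$ that minimizes
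$$\mathcal Q(u)=\sum_{v\in\mathcal B}|u_v-\tilde p_v|^2+\sum_{v\notin\mathcal B}|u_{a(v)}-p_{a(v)}|^2.$$

---

**Theorem 3.** *There is a constant $c_1>0$ with the following property. If $\sigma^2\log n\le c_0$, $1\le s\le c_1L$, and $\mathcal A$ is $s$-graded, then for every $p\in\mathcal P_{2\Lambda}$, Protocol 1 satisfies*
$$\frac1n\mathbb E\|\hat p-p\|^2\le C\sigma^2\Big(\frac{s^3}L+\log n\Big).$$

*Proof:* In Step 1, corresponding points of the polygon and of $\partial\Omega$ are at most $Cs$ apart. The point $p_{a(v^*)}$ lies in $\Omega$ at distance at least $cL$ from $\partial\Omega$. For small $c_1$, the two curves therefore have the same winding number about it, and the orientation is found correctly.

In Step 3, the sensor $w$ exists because the diameter is at least $cL$. Since $\epsilon h(w)\le s+4\epsilon s\le2s$, we have $d(w,b)\le2s$. Therefore
$$d(a,v)\le s\le d(a,b)\le7s.$$
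Lemma 7 and the bound $|\mathcal B|\le CLs$ give
$$\sum_{v\in\mathcal B}\mathbb E'|\tilde p_v-p_v|^2\le C\sigma^2Ls^3.$$

Let $x$ be the harmonic function that equals $p$ on $\partial\mathcal M$; it is used only in the analysis. By Lemma 8, $\mathbb E'|x_v-p_v|^2\le C\sigma^2\log n$ for every $v$. Consequently,
$$\mathbb E'\mathcal Q(x)\le C\sigma^2(Ls^3+n\log n).$$
By Lemma 10, the minimizer in Step 4 is unique on the good event. The same lemma, applied to the harmonic function $\hat p-x$, gives
$$\|\hat p-x\|^2\le8\mathcal Q(\hat p)+8\mathcal Q(x)\le16\mathcal Q(x).$$
Combining this with the bound on $x-p$ proves the theorem. ∎

**Remark 2.** Protocol 1 solves one nonlinear problem of bounded size per face. The rest consists of polynomially many flow computations and evaluations of elementary functions, and one linearly constrained linear least-squares problem. If $\mathcal G$ contains $\mathcal M$, the nonlinear fits can be omitted: taking $\hat\theta_\gamma$ to be the arccosine of the corresponding entry of $\tilde y$ also gives (P).

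### E. Proofs of the Main Theorems

*Proof of Theorem 1:* (i) Apply Lemma 5 with $m=3$ and $s=L/(2Ak)$, so that $N=2k$. If $s\ge s_0$, it gives $R(\mathcal A)\ge c\sigma^2n/k^3$. If $s<s_0$, then $n/k^3\le C\le C'\log(n/k)$. In both cases Lemma 6 completes the bound.

(ii) Let $k_0$ be a large constant. We distinguish three cases.

*Case 1: $k\le k_0$.* Choose as anchors two sensors $a,b$ at maximum hop distance, together with the other two vertices of a face containing $a$. This face reveals the orientation. Lemma 7 applies to every sensor and gives $R(\mathcal A)\le C\sigma^2n$, which suffices because $k$ is bounded.

*Case 2: $k_0<k\le n^{3/4}$.* We first construct a small $s$-graded set. For each $l\ge0$ with $2^ls\le\operatorname{diam}\mathcal M$, take a maximal subset of $\{v:h(v)\le2^{l+1}s/\epsilon\}$ whose pairwise hop distances exceed $2^ls$. Let $\mathcal A$ be the union of these subsets.

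Given $v$, consider the least $l$ with $h(v)\le2^{l+1}s/\epsilon$. Then $v$ has an anchor within $2^ls\le\max\{s,\epsilon h(v)\}$ hops, so $\mathcal A$ is $s$-graded. Packing disjoint balls and using Lemma 3(ii), we see that level $l$ contributes at most $CL/(2^ls)$ anchors. Hence $|\mathcal A|\le C_2L/s$ for a constant $C_2$.

Take $s=\lceil C_2L/k\rceil$. Then $|\mathcal A|\le k$, and $s\le c_1L$ if $k_0$ is large. Theorem 3 gives the claim, since $s^3/L\le C(n/k^3+1)$ and $\log n\le4\log(n/k)$.

*Case 3: $k>\max\{k_0,n^{3/4}\}$.* Here $|\partial\mathcal M|\le CL\le k/2$. Let $\mathcal A$ consist of $\partial\mathcal M$ and a maximal set whose pairwise hop distances exceed $C\sqrt{n/k}$. For large $C$, the latter set has at most $k/2$ elements. Lemma 8 with $\mathcal D=\mathcal A$ gives $R(\mathcal A)\le C\sigma^2\log(n/k)$. ∎

*Proof of Theorem 2:* Let $s=\lceil C\sqrt{(n\log n)/k}\,\rceil$ with $C$ large. The lower bound on $k$, with a sufficiently large constant, ensures that $s\le c_1L$. A hop ball of radius $s$ contains no anchor with probability at most $\exp(-cs^2k/n)\le n^{-2}$. Hence $\mathcal A$ is $s$-graded with probability at least $1-1/n$, and Theorem 3 gives the upper bound.

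For the lower bound, choose $m$ in Lemma 5 so that $9\beta/2\le\tau$. Constants may now depend on $\tau$. Put $s=A^{-1}(n^{1-3\beta}/k)^{1/2}$. Then $s\le L/A$ and
$$s^3/L\ge c\,n^{1-\tau}k^{-3/2}.$$
If $s<s_0$, this quantity is bounded and Lemma 6 suffices. Otherwise,
$$\mathbb E|\mathcal A\cap\mathcal N|=\frac kn|\mathcal N|\le CNn^{-\beta}.$$
By Markov's inequality, the hypothesis of Lemma 5 holds with probability at least $1-Cn^{-\beta}$. Lemmas 5 and 6 then give the claim. ∎

## VII. Conclusions

For regular planar networks with $\sigma^2\log n$ below a constant, the minimax error of ASNL with $k$ optimally placed anchors is of order $\sigma^2(n/k^3+\log(n/k))$. Error accumulation under a fixed number of anchors is thus a property of angle measurements, and no centralized or distributed protocol can avoid it. On the order of $(n/\log n)^{1/3}$ anchors, concentrated toward the boundary, reduce the error to $O(\sigma^2\log n)$.

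The upper bound uses Gaussian noise of known variance and a known layout, and the constants have not been optimized. Whether the lower bound remains attainable when $\sigma$ is fixed and $n\to\infty$ is not settled here. Neither is the communication cost of a distributed implementation.

## VIII. Appendix: Proofs of Lemmas 1, 4 and 9

*Proof of Lemma 1:* Write $f=f_{\mathcal H}$. Translate $p$ to have mean zero, so that $\|p\|\asymp1$. Let $Y$ be the orthogonal complement of $\operatorname{span}_{\mathbb C}\{\mathbf 1,p\}$, regarded as a real vector space. As a function of the real coordinates, $f$ has a bounded holomorphic extension to a complex ball of radius $c$ about $p$. The same is true of the angles of $T$.

We use two facts. First, if $p'$ and $q$ are within $\delta\le c$ of $p$, then $q$ has a copy $p'+w$ with $w\in Y$ and $\|w\|\le C\delta$. To obtain it, multiply $q$ by $\langle p',p\rangle/\langle q,p\rangle$ and adjust the mean.

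Second, for small $w\in Y$ we have $\operatorname{dist}(p,\mathscr S_{p+w})=\|w\|+O(\|w\|^2)$. For orientation-preserving copies this follows by orthogonal projection onto $\operatorname{span}_{\mathbb C}\{\mathbf 1,p+w\}$. Reflected copies reverse $T$ and stay at distance at least $c$ from $p$. Letting $w\to0$ in (1) now gives
$$\|f'(p)w\|\ge\|w\|/\Lambda\qquad(w\in Y).\tag{24}$$

(i) Let $\|p'-p\|\le\delta$, let $q$ be arbitrary, and put $b=\|f(q)-f(p')\|$. By (1),
$$\operatorname{dist}(p',\mathscr S_q)\le\Lambda b+C_3\delta$$
for a constant $C_3$. If $\Lambda b\ge C_3\delta$, we are done. Otherwise $q$ has a copy $p'+w$ with $w\in Y$ and $\|w\|\le C\delta$. For small $\delta$, (24) gives
$$b\ge(1/\Lambda-C\delta)\|w\|\ge\operatorname{dist}(p',\mathscr S_q)/(2\Lambda).$$

(ii) Put $F(w)=f(p+w)$ for $w\in Y$, and let $\delta=\|y-f(p)\|$. By (1), every $q$ with residual at most $\delta$ has a copy $p+w$ with $\|w\|\le C\delta$. Minimizers therefore exist, and each is represented by a small solution of
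$$F'(w)^\top(F(w)-y)=0.$$
These solutions are the fixed points of
$$w\mapsto w-\big(F'(0)^\top F'(0)\big)^{-1}F'(w)^\top(F(w)-y).$$
By (24), the derivative of this map has norm at most $C(\|w\|+\delta)$, and its value at $0$ has norm at most $C\delta$. Both bounds hold also for complex $w$ and $y$. For $\delta\le c$, the map is thus a contraction of a ball of constant radius. Its unique fixed point $w(y)$ satisfies $\|w(y)\|\le C\delta$, and it is holomorphic in $y$ as a uniform limit of iterates. Composing $w(y)$ with the angles of $T$ proves the claim. ∎

*Proof of Lemma 4:* Fix $p\in\mathcal P_{2\Lambda}$ and put $r=1+d(x,x')\le CL$. Let $o,o'\in[0,L]^2$ be the $\Phi$-preimages of the vertices assigned to $x,x'$. Choose a square $Q\subset[0,L]^2$ of side $\min\{r,L\}$ containing $o$, and draw $\omega$ uniformly from $Q$.

Consider the $\Phi$-image of the broken line from $o$ through $\omega$ to $o'$. The faces that it meets have a connected union, and the edges at any vertex are connected through the corners at that vertex. In either graph, there is therefore a simple path from $x$ to $x'$ within distance $C$ of this curve. Let $J^{x\to x'}$ be the expectation of the unit flow along that path. It has the required support.

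Let $z$ be a point at distance $t\ge1$ from $o$. The segment from $o$ to $\omega$ passes within distance $C$ of $z$ only if $\omega$ lies in a sector of aperture $C/t$ and radius $Cr$. Since $Q$ has area at least $cr^2$, this event has probability at most $C/t$. The same holds for $o'$, and (5) follows. ∎

*Proof of Lemma 9:* For bounded $\varrho$ the claim follows from (R1), so we assume that $\varrho$ exceeds a large constant. Write
$$E(z,r)=\int_{B(z,r)}|\nabla u|^2,\qquad|Du|_T^2=\sum_{\gamma\in T}|(Du)_\gamma|^2\asymp\int_T|\nabla u|^2.$$
For every $\varphi$ that vanishes on $\partial\mathcal M$, harmonicity gives
$$\sum_\gamma\hat\kappa_\gamma(Du)_\gamma\overline{(D\varphi)_\gamma}=0.\tag{25}$$
By (12) and (P), the weights $\hat\kappa_\gamma$ are bounded, and on each face
$$\operatorname{Re}\sum_{\gamma\in T}\hat\kappa_\gamma|(Du)_\gamma|^2\ge\frac\mu2|Du|_T^2.\tag{26}$$

*Step 1: an energy bound.* Let $\chi$ be a $C/\varrho$-Lipschitz function with values in $[0,1]$, equal to one on $B(p_v,0.6\varrho)$ and to zero outside $B(p_v,0.8\varrho)$. Let $\chi_T$ be its largest value at a vertex of $T$. For $\gamma\in T$,
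$$\big|(D(\chi^2u))_\gamma-\chi_T^2(Du)_\gamma\big|\le C\chi_T\varrho^{-1}\max_T|u|.$$
Taking $\varphi=\chi^2u$ in (25) and using (26) gives
$$\sum_T\chi_T^2|Du|_T^2\le\frac C\varrho\sum_T\chi_T|Du|_T\max_T|u|.$$
By the Cauchy–Schwarz inequality,
$$E(p_v,\varrho/2)\le C\varrho^{-2}\sum_{p_w\in B(p_v,\varrho)}|u_w|^2.\tag{27}$$

*Step 2: hole filling.* Let $z\in B(p_v,\varrho/4)$ and $r_0\le r\le \varrho/8$, where $r_0$ is a large constant. Let $\bar u$ be the mean of $u$ over the annulus $U=B(z,2r)\setminus B(z,r)$. Take a new $C/r$-Lipschitz cutoff $\chi$, equal to one on $B(z,4r/3)$ and to zero outside $B(z,5r/3)$. Put $\varphi=\chi(u-\bar u)$ in (25).

By (26), the faces with $\chi=1$ at all three vertices contribute a real part of at least $cE(z,r)$. All other contributing faces lie in $U$. The modulus of their total contribution is at most
$$C\int_U\big(|\nabla u|^2+r^{-2}|u-\bar u|^2\big)\le C\big(E(z,2r)-E(z,r)\big),$$
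by the Poincaré inequality on the annulus. Hence $E(z,r)\le4^{-\alpha}E(z,2r)$ for a constant $\alpha\in(0,1)$. Iterating gives
$$E(z,r)\le C(r/\varrho)^{2\alpha}E(p_v,\varrho/2)\tag{28}$$
for $r_0\le r\le \varrho/4$. The bound also holds for $r<r_0$, because $\nabla u$ is constant on faces and so $E(z,r)\le Cr^2E(z,2r_0)$.

*Step 3: oscillation.* Morrey's lemma [25, Thm. 7.19] states that if $\int_B|\nabla u|\le\Gamma r^{1+\alpha}$ for every disc $B$ of any radius $r$ in a planar domain, then the oscillation of $u$ on each such disc is at most $C\Gamma r^\alpha$. By (28), this hypothesis holds in $B(p_v,\varrho/4)$ with $\Gamma=C\varrho^{-\alpha}E(p_v,\varrho/2)^{1/2}$. Combining the conclusion with (27) proves the lemma. ∎
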